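\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}

\begin{document}

\title{A Short Proof of Strong Detectability Under Rank Conditions
from the Measurement Difference Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kong \emph{et al.} studied the identification of noise covariances for
discrete-time linear systems with unknown inputs and an output matrix of full
column rank. Their theorem states that if the unknown input can be decoupled
from the single-step measurement difference, then the system is strongly
detectable. They identify decoupling with certain rank conditions and argue in
three cases. We prove the theorem under those rank conditions by one short
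argument without cases. The argument needs only that the ranges through which
two consecutive inputs enter the measurement difference intersect trivially,
and it excludes all nonzero invariant zeros. We also show that this
hypothesis cannot be replaced by the mere existence of a nonzero decoupling
matrix. Read in that literal way, the theorem is true in two of its three
cases and false in the remaining one.
\end{abstract}

\section{Introduction}

Faults, attacks and disturbances are often modeled as inputs about which
nothing is known. Hautus \cite{Hautus} determined when the state of a linear
time-invariant (LTI) system can still be estimated. His strong detectability
criterion consists of a rank matching condition and a minimum phase
condition. Conditions of the same kind govern filtering under unknown inputs
(see \cite{Yong} and the references therein).

Optimal filters also need the noise covariances, which can be estimated by
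correlation methods \cite{Odelson,Dunik}. For systems with unknown inputs,
Kong \emph{et al.} examined autocovariance least-squares in \cite{KongALS}
and the single-step measurement difference approach in \cite{Kong}. The
latter assumes an output matrix of full column rank and removes the unknown
input with a decoupling matrix. Theorem~1 of \cite{Kong}, the only theorem of
that paper, asserts that these requirements imply strong detectability. Its
proof, the only one we know of, first replaces decoupling by rank conditions.
It then treats three cases, using block transformations of the system matrix.

We derive both of Hautus' conditions from one observation. Suppose that the
output matrix has full column rank, and that two consecutive inputs enter the
measurement difference through ranges that intersect trivially. Then, without
noise, two consecutive zero outputs force the state at the second instant to
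vanish. This range hypothesis is weaker than the rank conditions of
\cite{Kong}. We also find that those rank conditions are not equivalent to
the existence of a nonzero decoupling matrix, and that existence alone does
not imply strong detectability.

The tools are classical. Reading rank conditions as statements about
zero-output trajectories is standard \cite{Hautus,TSH}. In continuous time,
Di Loreto and \'Eb\'erard \cite[eq.~(20c)]{DLE} write the rank matching
condition as a kernel inclusion, and Darouach \cite{Darouach}, following
Kratz, works with finite chains of zero-output equations. The elimination of
the state by a left inverse of the output matrix is taken from \cite{Kong}.
Our contribution is to isolate the range hypothesis, to obtain both
conditions from a single consequence of it, and to determine in what sense it
is sharp.

Section II fixes the setting and the statement to be proved. Section III
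gives the proof and the sharpness result. Examples follow in Section IV, and
conclusions in Section V.

\textbf{Notation:} We write $\ker X$, $\im X$ and $X^{\mathrm T}$ for the
kernel, range and transpose of a matrix $X$, and $I_n$ for the $n\times n$
identity. System matrices are real, and may act on complex vectors.

\section{Preliminaries and Problem Statement}

The plant is
\begin{equation}
\begin{aligned}
x_{k+1}&=Ax_k+Bd_k+Gw_k,\\
y_k&=Cx_k+Dd_k+v_k,
\end{aligned}
\label{plant}
\end{equation}
with state $x_k\in\mathbf R^n$, unknown input $d_k\in\mathbf R^q$ and output
$y_k\in\mathbf R^p$. The noises $w_k$ and $v_k$ have zero mean, are mutually
uncorrelated, and have covariances $Q$ and $R$. Put
\[
\rho=\rank\begin{bmatrix}B\\D\end{bmatrix},\qquad
\mathcal M(z)=\begin{bmatrix}zI_n-A&-B\\C&D\end{bmatrix}.
\]
The \emph{strong detectability conditions} of \cite{Hautus}, in the form used
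in \cite[Lemma~1]{Kong}, are the rank matching condition
\begin{equation}
\rank\begin{bmatrix}CB&D\\D&0\end{bmatrix}=\rank D+\rho
\label{matching}
\end{equation}
and the minimum phase condition, which requires
\begin{equation}
\rank\mathcal M(z)=n+\rho
\label{phase}
\end{equation}
for every $z\in\mathbb C$ with $|z|\ge1$.

As in \cite{Kong}, let $C$ have full column rank, and define
\[
\begin{gathered}
M=(C^{\mathrm T}C)^{-1}C^{\mathrm T},\qquad F=B-AMD,\\
H=\begin{bmatrix}CF&D\end{bmatrix}.
\end{gathered}
\]
Since $MC=I_n$, the single-step measurement difference is
\[
\begin{aligned}
y_{k+1}-CAMy_k={}&CFd_k+Dd_{k+1}\\
&+CGw_k+v_{k+1}-CAMv_k.
\end{aligned}
\]
A \emph{decoupling matrix} is a nonzero matrix $K$ with
\begin{equation}
KH=0.
\label{decouple}
\end{equation}
Multiplying the difference by $K$ leaves the input-free series
\begin{equation}
\eta_k=KCGw_k+Kv_{k+1}-KCAMv_k.
\label{series}
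\end{equation}
Three cases are distinguished in \cite{Kong}, and Proposition~1 there equates
the solvability of (\ref{decouple}) with a rank condition in each:
\begin{equation}
\begin{array}{cll}
&\text{case}&\text{rank condition}\\[2pt]
\text{(a)}&CF\ne0,\ D\ne0,\quad&\rank H=2q,\\
\text{(b)}&CF\ne0,\ D=0,&\rank B=q,\\
\text{(c)}&CF=0,\ D\ne0,&\rank D=q.
\end{array}
\label{cases}
\end{equation}
Theorem~1 of \cite{Kong} says that decoupling implies strong detectability in
all three cases, and its proof takes the hypothesis in the form
(\ref{cases}). However, a decoupling matrix exists exactly when $\rank H<p$,
which is a different requirement. The theorem therefore has two readings, and
we settle both.

\begin{problem}
\label{prob}
Let $C$ have full column rank. (i) Prove the strong detectability conditions
from the rank conditions (\ref{cases}). (ii) Decide, in each of the cases
(a)--(c), whether they follow from the existence of a decoupling matrix alone.
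\end{problem}

\section{Strong Detectability and the Single-step Measurement Difference}

We work with the condition
\begin{equation}
\im(CF)\cap\im D=\{0\}.
\label{sep}
\end{equation}
By the dimension formula, (\ref{sep}) means that equality holds in
$\rank H\le\rank(CF)+\rank D$. In particular, it has the same meaning over
$\mathbf R$ and over $\mathbb C$. Equality holds if $\rank H=2q$, because the
right side is at most $2q$. It also holds if $D=0$ or $CF=0$. Thus every line
of (\ref{cases}) implies (\ref{sep}).

\subsection{A sufficient condition for strong detectability}

\begin{theorem}
\label{main}
Let $C$ have full column rank and let (\ref{sep}) hold. Then
(\ref{matching}) holds, and (\ref{phase}) holds for every $z\ne0$. In
particular, the strong detectability conditions hold in case (a) when
$\rank H=2q$, and always in cases (b) and (c).
\end{theorem}

\begin{proof}
For $x\in\mathbb C^n$ and $u,u'\in\mathbb C^q$, we have
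\begin{equation}
\left.
\begin{aligned}
Cx+Du&=0\\
C(Ax+Bu)+Du'&=0
\end{aligned}
\right\}\ \Longrightarrow\ Ax+Bu=0.
\label{key}
\end{equation}
Indeed, the first equation gives $x=-MDu$, so $Ax+Bu=Fu$. The second then
reads $CFu=-Du'$. Hence $CFu=0$ by (\ref{sep}), and $Fu=0$ because $C$ is
injective.

Let $N=\ker B\cap\ker D$. With $x=0$, (\ref{key}) shows that $Du=0$ and
$CBu+Du'=0$ force $Bu=0$, and then $Du'=0$. Thus
\[
\ker\begin{bmatrix}CB&D\\D&0\end{bmatrix}=N\times\ker D.
\]
Next let $z\ne0$ and $(x,u)\in\ker\mathcal M(z)$, so that $Ax+Bu=zx$ and
$Cx+Du=0$. With $u'=zu$, (\ref{key}) gives $zx=0$, so $x=0$ and $u\in N$. Thus
\[
\ker\mathcal M(z)=\{0\}\times N.
\]
In both identities the inclusion $\supseteq$ is immediate. Since
$\dim N=q-\rho$, rank--nullity turns them into (\ref{matching}) and
(\ref{phase}).
\end{proof}

This solves part (i) of Problem~\ref{prob}, and answers part (ii)
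affirmatively in cases (b) and (c).

\begin{remark}
\label{compare}
For comparison, the proof in \cite{Kong} checks the two conditions separately
in each case. In case (a) it chooses $X$ with $XD=-F$, applies two block
transformations to $\mathcal M(z)$, and asserts that
\[
\rank\begin{bmatrix}I_n-z^{-1}XC&0\\C&D\end{bmatrix}=n+q
\qquad(|z|\ge1).
\]
This last step needs a further argument. It does not follow from
$\rank D=q$, which is the only consequence of (\ref{cases}) invoked there
(see the second example in Section IV). The proof above needs no case
distinction, auxiliary matrix or block transformation, and relies on no
result from \cite{Kong} or \cite{Hautus}.
\end{remark}

\subsection{Sharpness of the condition}

For fixed $A$, $C$ and $D$, equation (\ref{decouple}) depends on $B$ only
through the subspace $\im F$. The next result shows that, among conditions
with this property, (\ref{sep}) is the weakest one that implies strong
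detectability.

\begin{proposition}
\label{sharp}
Let $C$ have full column rank and suppose that (\ref{sep}) fails. Then there
is a real matrix $\widetilde B$ with $\im(\widetilde B-AMD)=\im F$ such that
the system obtained by replacing $B$ with $\widetilde B$

(i) has the same decoupling matrices and the same series (\ref{series}) as
the original system;

(ii) violates (\ref{phase}) at $z=2$.
\end{proposition}

\begin{proof}
Choose $a,b\in\mathbf R^q$ with $CFa=-Db\ne0$. Both vectors are nonzero, so
$Tb=2a$ for some invertible real matrix $T$. Put $\widetilde B=AMD+FT$. Then
$\im(FT)=\im F$, and $B$ does not appear in (\ref{series}). This gives (i).

For $x=Fa\ne0$ we have $Cx+Db=0$. Hence $x=-MDb$ and
$Ax+\widetilde Bb=FTb=2x$. The kernel of the new matrix $\mathcal M(2)$
therefore contains $(x,b)$, and so it strictly contains
$\{0\}\times(\ker\widetilde B\cap\ker D)$. Rank--nullity gives (ii).
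\end{proof}

\section{Numerical Examples}

The first example shows that Theorem~\ref{main} covers more systems than
(\ref{cases}). It has one actuator fault and one sensor fault. Let $A$ be any
$2\times2$ matrix, and take
\[
B=\begin{bmatrix}1&0\\0&0\end{bmatrix},\quad
C=\begin{bmatrix}1&-2\\1&1\\-2&1\end{bmatrix},\quad
D=\begin{bmatrix}0&1\\0&1\\0&1\end{bmatrix}.
\]
Here $C^{\mathrm T}D=0$, so $F=B$ and
\[
H=\begin{bmatrix}1&0&0&1\\1&0&0&1\\-2&0&0&1\end{bmatrix}.
\]
This is case (a), with decoupling matrix $K=[\,1\ \ {-1}\ \ 0\,]$. The rank
condition in (\ref{cases}) fails, since $\rank H=2<2q=4$. The ranges of $CF$
and $D$ are distinct lines, however, so Theorem~\ref{main} gives strong
detectability.

The second example answers part (ii) of Problem~\ref{prob} negatively in case
(a). For real $\beta\ne0$, take $A=0$, $C=I_2$ and
\[
B=\begin{bmatrix}-\beta\\0\end{bmatrix},\quad
D=\begin{bmatrix}1\\0\end{bmatrix},\quad
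G=\begin{bmatrix}0\\1\end{bmatrix}.
\]
Then
\[
H=\begin{bmatrix}-\beta&1\\0&0\end{bmatrix},\qquad
\mathcal M(z)=\begin{bmatrix}z&0&\beta\\0&z&0\\1&0&1\\0&1&0\end{bmatrix}.
\]
The matrices $B$, $C$ and $D$ all have full column rank, and
$K=[\,0\ \ 1\,]$ is a decoupling matrix. The series (\ref{series}) has
variance $Q+R_{22}$, so it even determines $Q$ when $R$ is known. Condition
(\ref{matching}) holds, but the rank of $\mathcal M(z)$ drops below
$n+\rho=3$ exactly at $z=\beta$. The system is therefore strongly detectable
if and only if $|\beta|<1$.

For $\beta=2$, the noise-free trajectory $x_k=[\,2^k\ \ 0\,]^{\mathrm T}$,
$d_k=-2^k$ is unbounded and has zero output. This refutes the literal reading
of \cite[Theorem~1]{Kong}. It also shows that $\rank D=q$ does not justify
the step discussed in Remark~\ref{compare}. The choice $\beta=1/2$ shows that
(\ref{sep}) is not necessary for an individual system to be strongly
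detectable. Finally, setting $\beta=0$ gives a system in case (c) for which
(\ref{phase}) fails at $z=0$. Thus $z=0$ cannot be included in
Theorem~\ref{main}.

\section{Conclusions}

For an output matrix of full column rank, and under the range condition
(\ref{sep}), both strong detectability conditions follow from the implication
(\ref{key}), by taking $x=0$ and $u'=zu$ respectively. This proves Theorem~1
of \cite{Kong} as worded in cases (b) and (c). In case (a), it proves the
theorem under a hypothesis weaker than the condition $\rank H=2q$ that
\cite{Kong} identifies with decoupling. The existence of a decoupling matrix
alone is not sufficient in case (a), and (\ref{sep}) is the weakest
sufficient condition that depends on $B$ only through $\im(B-AMD)$.

\end{document}
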